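# Accuracy and Cost of Error Bounds for Strongly Monotone Set-Valued Vector Quasi Variational Inequalities with Symmetric Equality Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Gap functions are used to estimate the distance from a point to the solution set of a variational inequality. We ask how accurate any such estimate can be, and how many evaluations of the maps it needs. We consider set-valued vector quasi variational inequalities in which each of the $m$ maps is strongly monotone and has a concave modulus of continuity, with jumps allowed. The constraints are fixed point symmetric linear equations, or are absent. If $\kappa\ge2$ is the condition number at the scale of the distance, the regularized gap function determines the distance up to the factor $\kappa$. We show that, for fixed $\kappa$, every fixed factor above $\sqrt{\kappa+1}$ is attainable at a cost polynomial in $m$ and independent of the dimension, whereas every fixed factor below $\sqrt{\kappa-3}$ has exponential cost. For Lipschitz maps and $m\ge\kappa^2$, a factor $\alpha$ between $2\sqrt{\kappa+1}$ and a small constant multiple of $\kappa$ costs $m^{\Theta(\kappa^2/\alpha^2)}$ evaluations. The lower bounds hold for randomized methods and use no complexity conjecture.

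## Keywords

Set-Valued Vector Quasi Variational Inequality Problem, Gap Function, Error Bounds, Fixed Point Symmetric Map, Condition Number, Evaluation Complexity

## 1. Introduction

Let $F_i:\mathbb R^n\rightrightarrows\mathbb R^n$, $i=1,\dots,m$, have nonempty compact convex values, let $K:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed convex values, and put $\mathcal K=\{x\mid x\in K(x)\}$. A point $z\in\mathcal K$ solves the *set-valued vector quasi variational inequality* (SVQVI) if some $f_i\in F_i(z)$ satisfy

$$(\langle f_1,y-z\rangle,\dots,\langle f_m,y-z\rangle)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K(z).$$

We write $S$ for the solution set and $d(x)$ for the Euclidean distance from $x$ to $S$. A constant $K$ gives a vector variational inequality, and $m=1$ gives a scalar quasi variational inequality. A *gap function* is a nonnegative function on $\mathcal K$ that vanishes exactly on $S$. A standard example is the regularized gap function

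$$g_\theta(x)=\inf_{f_i\in F_i(x)}\ \sup_{y\in K(x)}\ \min_{1\le i\le m}\Big(\langle f_i,x-y\rangle-\frac1{2\theta}\|x-y\|^2\Big),\qquad\theta>0.$$

For scalar problems, regularized gap functions go back to Fukushima [1], and two-sided residual bounds to Pang [2]. Error bounds were obtained for vector problems by Li and Mastroeni [3] and Charitha *et al.* [4], and for quasi variational inequalities by Aussel *et al.* [5]. Gupta and Mehra [6] treated SVQVI when $K$ is fixed point symmetric and the union $\bigcup_iF_i$ is strongly monotone. They observed that this asks for more than strong monotonicity of each $F_i$. Indeed, for constant $K$ their bound forces $S$ to be a single point. Under the componentwise assumption $S$ is in general nonconvex, and computing $d(x)$ is a global optimization problem.

An error bound is a good stopping rule only if it does not greatly overestimate $d(x)$. For unconstrained problems with $\mu$-strongly monotone, $L$-Lipschitz maps, the bound obtained from $g_\theta$ can be off by the condition number $\kappa=L/\mu$. For set-valued maps it need not even tend to zero with $d(x)$.

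More is known for gradients $F_i=\nabla\phi_i$. The merit function $\sup_y\min_i(\phi_i(x)-\phi_i(y))$ of Tanabe *et al.* [7] then lies between $\mu d(x)^2/2$ and $Ld(x)^2/2$, so one convex program gives the factor $\sqrt\kappa$. Han [8] characterizes error bounds for merit functions in vector optimization. Zamani *et al.* [9] obtain constants of order $\sqrt\kappa$ for the location of the minimizer of a sum. Fitting parameters so that a solution lies near a given point is also the subject of inverse optimization, which is NP-hard in general [10]. For maps that are not gradients, we know of no earlier estimate that improves on the order $\kappa$ at a cost polynomial in $m$, and of no lower bound on the number of evaluations.

In this paper we determine the trade-off between accuracy and cost when the constraints are fixed point symmetric linear equations or are absent. For Lipschitz maps with $\kappa\ge2$ the results are as follows, where $c,C>0$ are absolute constants.

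| Factor $\alpha$ | Evaluations needed to estimate $d(x)$ within $\alpha$ |
|---|---|
| $\alpha\ge\kappa$ | one, by the classical bound |
| $2\sqrt{\kappa+1}\le\alpha\le\kappa$, with $m\ge\kappa^2$ | between $\frac13m^{\lfloor c\kappa^2/\alpha^2\rfloor}$ and $m^{C\kappa^2/\alpha^2}$ |
| $\alpha>\sqrt{\kappa+1}$, with $\alpha,\kappa$ fixed | polynomial in $m$, independent of $n$ |
| $\alpha<\sqrt{\kappa-3}$, with $\alpha,\kappa$ fixed | at least exponential in $m$ |

Thus a factor of order $\sqrt\kappa$ is attainable without a potential. In contrast with optimization, however, it requires a polynomial in $m$ whose degree is proportional to $\kappa$. We prove these results for every concave modulus of continuity satisfying (A2) below, which includes set-valued maps. The upper bound also holds for a constant closed convex constraint set, with a larger value of $\kappa$.

Several of our tools are classical. We use the regret estimate for projected gradient steps [11] and Haugazeau's device of projecting onto accumulated half-spaces [12]. Guessing a few indices to handle a bilinear term is in the spirit of Barman [13]. The lower bounds use the oracle model of [14], and the one in Section 5 uses a ball with a hidden spike, as in the approximation of radii [15]. The main new ingredients are the branching inequality (7) and the monotone maps (8), which hide a hole in the simplex of weights.

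Section 2 sets up the scalarization and the cost model. Section 3 constructs the new error bounds. Section 4 shows that the exponent in their cost has the right order. Section 5 proves the exponential lower bound.

## 2. Scalarization

Let $\Delta$ be the unit simplex of $\mathbb R^m$, $\mathbb B$ the closed unit ball, and $\Pi_Z$ the projection onto a closed convex set $Z$. For $\lambda\in\Delta$ put $F_\lambda=\sum_i\lambda_iF_i$. We make two assumptions on the maps.

**(A1)** Each $F_i$ is upper semicontinuous, has nonempty compact convex values, and is strongly monotone with modulus $\mu>0$. That is, $\langle f-f',y-y'\rangle\ge\mu\|y-y'\|^2$ for $f\in F_i(y)$ and $f'\in F_i(y')$.

**(A2)** For all such $f,f'$ we have $\|f-f'\|\le\varphi(\|y-y'\|)$, where $\varphi$ is concave on $[0,\infty)$ and $\varphi(s)\ge2\mu s$.

The last inequality can always be arranged by enlarging $\varphi$. The main examples are $\varphi(s)=Ls$ and, for set-valued maps, $\varphi(s)=Ls+D$. If $\psi$ is nonnegative and concave on $[0,\infty)$, then $\psi(s)$ is nondecreasing and $\psi(s)/s$ is nonincreasing. Hence

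$$\psi(h)\ge\psi(s)\min\{h/s,1\},\qquad h\ge0,\ s>0.\tag{1}$$

The map $K$ is *fixed point symmetric* [5] if $x\in\mathcal K$ and $y\in K(x)$ imply $x\in K(y)$. We assume $\mathcal K\neq\emptyset$ and consider two types of constraints.

**(E)** $K(x)=\{y\mid B_1y+B_2x=b_0\}$ for some matrices $B_1,B_2$, and $K$ is fixed point symmetric.

**(C)** $K$ is a constant closed convex set.

Type (E) includes unconstrained problems and games with shared linear equations. For this type put $V=\ker B_1$. If $x\in\mathcal K$, then $K(x)=x+V$. Symmetry gives $B_2v=0$ for $v\in V$, so $x+V\subseteq\mathcal K$. For type (C) put $V=\mathbb R^n$. In both cases $\mathcal K$ is closed and convex, and $K(x)=\mathcal K\cap(x+V)$ for $x\in\mathcal K$.

The first lemma is the usual weighted scalarization [3] [6] [16], with a multiplier added.

**Lemma 2.1.** Let (A1) hold and let $K$ be of type (E) or (C).

1) For $\lambda\in\Delta$ and $\nu\in V^\perp$, the scalar variational inequality for $A=F_\lambda+\nu$ over $\mathcal K$ has a unique solution $z$. It belongs to $S$, and
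$$\langle f,y-z\rangle\ge\mu\|y-z\|^2,\qquad\forall y\in\mathcal K,\ f\in A(y).\tag{2}$$

2) $S$ is closed, and every $z\in S$ arises in this way. For type (E) one can arrange that $0\in A(z)$.

*Proof.* By separating the convex set $\{(\langle f_i,y-z\rangle)_i\mid y\in K(z)\}$ from $-\operatorname{int}\mathbb R_+^m$, we see that $z\in\mathcal K$ is a solution exactly when some $\lambda\in\Delta$ and $f\in F_\lambda(z)$ satisfy $\langle f,y-z\rangle\ge0$ for all $y\in K(z)$. For type (E) this means $f\in V^\perp$, and we take $\nu=-f$. For type (C) we take $\nu=0$. Both conditions pass to limits, by upper semicontinuity and compactness. This proves 2).

The map $A$ is maximal monotone with full domain. Its sum with the normal cone map of $\mathcal K$ is therefore maximal and strongly monotone, and has a unique zero $z$ ([17], Chapter 12). Strong monotonicity gives (2). Since $K(z)\subseteq\mathcal K$ and $\nu\perp K(z)-z$, we have $z\in S$. ∎

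**Definition 2.1.** An *evaluation* at $y$ returns one element of each of $F_1(y),\dots,F_m(y)$. Let $t>0$ and $\alpha\ge1$. An *$(\alpha,t)$-test* is given $\mu$, $\varphi$, $K$ and $x\in\mathcal K$, and makes evaluations at adaptively chosen points. It must accept if $d(x)\le t$ and reject if $d(x)>\alpha t$. A randomized test must do so with probability at least $2/3$.

Suppose that an error bound for $d(x)$ is at most $\alpha t$ whenever $d(x)\le t$. Comparing it with $\alpha t$ is then a test. Lower bounds for tests therefore apply to every gap function that is computed from evaluations.

For a fixed scale $t$ we put

$$\kappa=\frac{\varphi(t)}{\mu t}\ge2,\qquad\qquad\beta(a)=\frac{\varphi(at)}{\mu a^2t}\quad(a>0).\tag{3}$$

For Lipschitz maps, $\kappa=L/\mu$ and $\beta(a)=\kappa/a$. For type (C) the test is also given a bound $M$ on $\|f\|$ for $f\in F_i(y)$, $\|y-x\|\le t$, and $\kappa$ stands for $\max\{\varphi(t),M\}/(\mu t)$.

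We first record the classical residual estimate in this setting.

**Proposition 2.1.** Let (A1) and (A2) hold, let $K$ be of type (E), and let $x\in\mathcal K$. For any $f_i\in F_i(x)$, the number $r=\min_{\lambda\in\Delta}\|\Pi_V\sum_i\lambda_if_i\|$ satisfies

$$\mu d(x)\le r\le\varphi(d(x)).$$

The same bounds hold for $\sqrt{2g_\theta(x)/\theta}$. In particular, one evaluation gives a $(\kappa,t)$-test.

*Proof.* For a minimizing $\lambda$, choose $\nu\in V^\perp$ with $\|\sum_i\lambda_if_i+\nu\|=r$. Then (2) with $y=x$ gives the left inequality. For the right one, apply (A2) to $x$ and a nearest solution $z$, at which some $F_\lambda(z)$ meets $V^\perp$. By the minimax theorem, $g_\theta(x)$ is the infimum of $\theta r^2/2$ over the choices of the $f_i$. The test accepts when $r\le\varphi(t)$. ∎

**Remark 2.1.** The maps $\mu y$ and $Ly$ attain the two bounds. For $F(y)=y+\partial|y|$ on $\mathbb R$ we have $S=\{0\}$, but $g_\theta(x)\ge\theta/2$ for every $x\ne0$.

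**Remark 2.2.** Fixed point symmetry alone does not give even the classical estimate. On $\mathbb R^2$ take $K(x)=\{y\mid y_1+x_2\le0,\ x_1+y_2\le0\}$ and $F(x)=(\delta+x_1+x_2,\,-1-x_1+x_2)$ with $\delta>0$. The only solution is the zero of $F$, so $d(0)\ge1/\sqrt2$, while $g_\theta(0)=\theta\delta^2/2$.

## 3. Gap Functions by Branching

Replace $F_i(y)$ by $F_i(x+ty)/(\mu t)$ and $\varphi(s)$ by $\varphi(ts)/(\mu t)$, and transform $K$ accordingly. This preserves $\kappa$ and $\beta$. In constructing the test we may therefore assume that $x=0$ and $\mu=t=1$. Put $G=\kappa+\kappa^2$. The letter $C$ denotes absolute constants.

### 3.1. A Procedure for the Weights

Make one evaluation $f_i^0\in F_i(0)$, and define the compact convex set

$$W=\Big\{w=(\lambda,q)\ \Big|\ \lambda\in\Delta,\ \ q\in\sum_i\lambda_if_i^0+V^\perp,\ \ \|q\|\le\kappa\Big\}.$$

Its diameter is at most $\sqrt{2+4\kappa^2}\le G$. For $w\in W$, the map

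$$A_w(y)=q+\sum_i\lambda_i\big(F_i(y)-f_i^0\big)$$

has the form considered in Lemma 2.1. Let $x_w\in S$ be the corresponding solution. Since $\varphi(\kappa)\le\kappa^2$, we have $A_w(y)\subseteq G\mathbb B$ for $\|y\|\le\kappa$. Given an evaluation $(f_i)$ at $y$, we write $f_w=q+\sum_i\lambda_i(f_i-f_i^0)$. This is an element of $A_w(y)$ that depends linearly on $w$.

**Lemma 3.1.**

1) For $w\in W$ and $\eta>0$, a point of $\mathcal K\cap\kappa\mathbb B$ within $\eta$ of $x_w$ can be found with $\lceil G^2/\eta^2\rceil$ evaluations.

2) If $z\in S\cap\mathbb B$, then $z=x_w$ for some $w\in W$ such that $A_w(c)\subseteq\kappa\mathbb B$ whenever $\|c\|\le1$ and $\|c-z\|\le1$.

*Proof.* 1) As $q\in A_w(0)$, inequality (2) gives $\|x_w\|\le\kappa$. Start at $y_2=0$. For $j\ge2$, evaluate at $y_j$ and let $y_{j+1}$ be the projection of $y_j-f_w/j$ onto $\mathcal K\cap\kappa\mathbb B$. By (2),

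$$\|y_{j+1}-x_w\|^2\le(1-2/j)\|y_j-x_w\|^2+G^2/j^2 .$$

Induction gives $\|y_j-x_w\|^2\le G^2/(j-1)$.

2) Take $A=F_\lambda+\nu$ from Lemma 2.1. For type (E), the inclusion $A(c)\subseteq\kappa\mathbb B$ follows from $0\in A(z)$ and (A2). For type (C) it follows from the definition of $M$. With $c=0$ it shows that $q=\sum_i\lambda_if_i^0+\nu$ has norm at most $\kappa$. Thus $w=(\lambda,q)\in W$ and $A=A_w$. ∎

The next lemma either finds a solution near a given center, or produces one inequality that holds for all weights at once.

**Lemma 3.2.** Let $W\ne\emptyset$, $c\in\mathcal K\cap\mathbb B$, $\rho>0$ and $0<\varepsilon\le\kappa$. With at most $m(\kappa+1/\varepsilon)^C$ evaluations one can find either

(a) some $w\in W$ with $\|x_w-c\|\le\rho+\varepsilon$, or

(b) points $y_1,\dots,y_J\in\mathcal K$ with $\|y_j-c\|=\rho$, and evaluations $f_i^j\in F_i(y_j)$, such that

$$\sum_{j=1}^J\langle f_w^j,y_j-c\rangle<0,\qquad\forall w\in W.\tag{4}$$

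*Proof.* Put $\eta=\varepsilon^2/(32G)\le\varepsilon/4$, $\sigma=\varepsilon/16$, $h=\sigma/(mG^2)$ and $J=\lfloor mG^4/\sigma^2\rfloor+1$. Start with any $w_1\in W$.

In round $j$, compute $\tilde x\in\mathcal K\cap\kappa\mathbb B$ within $\eta$ of $x_{w_j}$. If $\|\tilde x-c\|\le\rho+\varepsilon/2$, then (a) holds. Otherwise let $y_j$ be the point of the segment $[c,\tilde x]$ at distance $\rho$ from $c$, and evaluate there. Put $\ell=\|\tilde x-y_j\|>\varepsilon/2$. Then $\|y_j-x_{w_j}\|\ge\ell/2$, and (2) gives

$$\langle f^j_{w_j},y_j-\tilde x\rangle\ge\ell^2/4-G\eta\ge\ell^2/8 .$$

Define $\xi_j\in\mathbb R^m\times\mathbb R^n$ by $\langle\xi_j,w\rangle=\langle f_w^j,c-y_j\rangle/\rho$. Since $(c-y_j)/\rho=(y_j-\tilde x)/\ell$, we have

$$\langle\xi_j,w_j\rangle\ge\sigma,\qquad\|\xi_j\|^2\le m\kappa^4+1\le mG^2 .$$

Set $w_{j+1}=\Pi_W(w_j-h\xi_j)$. For every $w\in W$,

$$\|w_{j+1}-w\|^2\le\|w_j-w\|^2-h\sigma+2h\langle\xi_j,w\rangle .$$

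If all $J$ rounds are completed, summation gives $2h\sum_j\langle\xi_j,w\rangle\ge Jh\sigma-G^2>0$, which is (4). At most $J(\lceil G^2/\eta^2\rceil+1)$ evaluations are made. ∎

### 3.2. The Branching Test

In case (b), we show that one of the $m$ criteria supplies a half-space that contains the unknown solution and stays away from the center. The test tries all $m$ of them.

**Theorem 3.1.** Assume that

1) the maps $F_i$ satisfy (A1) and (A2);
2) $K$ is of type (E) or (C);
3) $\alpha=\sqrt{\kappa+1}+2\varepsilon$ with $0<\varepsilon\le\kappa$.

Then there is a deterministic $(\alpha,t)$-test that makes at most

$$m\,(\kappa+1/\varepsilon)^C\,\min\Big\{m^{\beta(\varepsilon)^2},\ (1+4\beta(\varepsilon))^m\Big\}\tag{5}$$

evaluations. When it accepts, it returns a scalarized problem whose solution lies in $S$ and within $\alpha t$ of $x$.

*Proof.* If $W=\emptyset$, reject; this is correct by Lemma 3.1. Otherwise we search a tree of closed convex sets with root $\mathcal K$. A node $Z$ that does not meet $\mathbb B$ is discarded. At any other node put

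$$c=\Pi_Z(0),\qquad r=\sqrt{1-\|c\|^2},\qquad\rho=\sqrt{\kappa r-r^2}+\varepsilon,$$

and apply Lemma 3.2. In case (a), accept. In case (b), make an evaluation $f_i^c\in F_i(c)$, put

$$u_i=\frac1J\sum_{j=1}^J\big(f_i^j-f_i^c-2(y_j-c)\big),$$

and give $Z$ the $m$ children

$$Z_i=\{z\in Z\mid\langle u_i,z-c\rangle\le-\varepsilon\rho\}.$$

Reject if the tree is exhausted.

*Acceptance is correct.* In case (a), the Cauchy-Schwarz inequality gives

$$\|x_w\|\le\sqrt{(1-r)(1+r)}+\sqrt{r(\kappa-r)}+2\varepsilon\le\sqrt{\kappa+1}+2\varepsilon=\alpha .$$

*The tree is shallow.* By strong monotonicity and (A2),

$$\|f_i^j-f_i^c-2(y_j-c)\|^2\le\|f_i^j-f_i^c\|^2\le\varphi(\rho)^2 .$$

Thus $\|u_i\|\le\varphi(\rho)$. Since $\rho\ge\varepsilon$, each $z\in Z_i$ satisfies

$$\|z-c\|\ge\frac{\varepsilon\rho}{\varphi(\rho)}\ge\frac{\varepsilon^2}{\varphi(\varepsilon)}=\frac1{\beta(\varepsilon)} .$$

The projection property gives

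$$\|z\|^2\ge\|c\|^2+\|z-c\|^2,\qquad\forall z\in Z.\tag{6}$$

Hence $\|c\|^2$ increases by at least $\beta(\varepsilon)^{-2}$ from a node to each of its nonempty children. Every node that is not discarded therefore has depth at most $\beta(\varepsilon)^2$.

*A nearby solution is never lost.* Let $z\in S\cap\mathbb B$, and take $w=(\lambda,q)$ from Lemma 3.1, part 2). Suppose that a node $Z$ contains $z$ and that case (b) occurs there. By (6), $\tau=\|z-c\|\le r\le1$, so $\|f_w^c\|\le\kappa$. Using (2), we obtain

$$\begin{aligned}\langle f_w^j,y_j-c\rangle&=\langle f_w^j,y_j-z\rangle+\langle f_w^j-f_w^c,z-c\rangle+\langle f_w^c,z-c\rangle\\&\ge\|y_j-z\|^2+\langle f_w^j-f_w^c,z-c\rangle-\kappa\tau\\&=\rho^2-(\kappa\tau-\tau^2)+\sum_i\lambda_i\langle f_i^j-f_i^c-2(y_j-c),z-c\rangle .\end{aligned}$$

As $\kappa\ge2$, we have $\kappa\tau-\tau^2\le\kappa r-r^2=(\rho-\varepsilon)^2\le\rho^2-\varepsilon\rho$. Averaging over $j$ and using (4) gives

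$$\sum_i\lambda_i\langle u_i,z-c\rangle<-\varepsilon\rho.\tag{7}$$

So $z$ belongs to a child of $Z$. Nodes that contain $z$ are never discarded, and the depth is bounded. Case (a) must therefore occur, and the test accepts.

*The cost.* At most $(1+\beta(\varepsilon)^2)m^{\beta(\varepsilon)^2}$ nodes are processed, and $\beta(\varepsilon)\le\kappa(1+\varepsilon)/\varepsilon^2$. This gives the first bound in (5).

For the second, take a $1/(2\beta(\varepsilon))$-net of $\Delta$ in the $\ell_1$ norm. By the usual volume comparison, it can be chosen with at most $(1+4\beta(\varepsilon))^m$ points. For each $\hat\lambda$ in the net, run the search with the single child

$$\Big\{z\in Z\ \Big|\ \sum_i\hat\lambda_i\langle u_i,z-c\rangle\le-\varepsilon\rho/2\Big\}.$$

Each search has depth at most $4\beta(\varepsilon)^2$. Replacing $\lambda$ by the nearest $\hat\lambda$ changes the left side of (7) by at most $\varphi(\rho)/(2\beta(\varepsilon))\le\varepsilon\rho/2$. The search for this $\hat\lambda$ never loses $z$, so it accepts. ∎

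**Remark 3.1.** Apart from vector arithmetic, the test only projects onto $W$ and onto intersections of $\mathcal K$ with a ball or with finitely many half-spaces. For $m=1$ there is no branching, and the cost is polynomial in $\kappa$ and $1/\varepsilon$.

**Corollary 3.1.1.** In Theorem 3.1, let $\varphi(s)=Ls$, let $K$ be of type (E), and let $\delta>0$. There is a gap function $\Gamma$ with

$$d(x)\le\Gamma(x)\le(1+\delta)\,\alpha\,d(x),\qquad\forall x\in\mathcal K,$$

whose value is obtained from one evaluation and at most $2+\log_{1+\delta}\kappa$ runs of the test.

*Proof.* Compute $r$ as in Proposition 2.1, so that $r/L\le d(x)\le r/\mu$. If $r=0$, put $\Gamma(x)=0$. Otherwise run the test at the scales $t_j=(1+\delta)^jr/L$, $j=0,1,\dots$, and put $\Gamma(x)=\alpha t_j$ at the first acceptance. This occurs no later than the first $j$ with $t_j\ge d(x)$. ∎

**Remark 3.2.** Consider set-valued maps with $\varphi(s)=Ls+D$ and constraints of type (E). For $t\le\mu D/L^2$ and $\alpha=2\sqrt{\kappa+1}$ we have $\varepsilon=\alpha/4$ and $\beta(\varepsilon)\le6$. The cost (5) is then a polynomial of absolute degree in $m$ and $\kappa$. Every point within $t$ of $S$ is thus certified to lie within $O(\sqrt{Dt/\mu})$ of $S$, although $g_\theta$ may stay bounded away from zero.

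## 4. Optimality of the Exponent

In this section and the next we again normalize $\mu=t=1$ in the proofs, and $\kappa$ is given by (3). Both sections use the following standard argument.

**Lemma 4.1.** Fix $K$ and $x$. Consider one single-valued problem with $d(x)>\alpha t$ and a random single-valued problem with $d(x)\le t$. Suppose that at each point their evaluations differ with probability at most $\pi$. Then a randomized $(\alpha,t)$-test needs at least $1/(3\pi)$ evaluations in the worst case.

*Proof.* Suppose that the test makes at most $Q$ evaluations. Fix its random choices and run it on the first problem. With probability at least $1-Q\pi$, the random problem gives the same answers and hence the same decision. The two acceptance probabilities must differ by at least $1/3$. ∎

### 4.1. Monotone Maps with a Hidden Hole

Write $y=(s,u)\in\mathbb R\times\mathbb R^m$, and let $e_i$ be the unit vectors of $\mathbb R^m$. For a nonempty compact set $P\subseteq\Delta$, not necessarily convex, and $\ell\ge2$, define

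$$\begin{aligned}H_P(s,u)&=\max_{p\in P}\big(2\langle p,u\rangle-s\|p\|^2\big),\\T_i^P(s,u)&=\ell\,(-H_P(s,u),\,u)+(\ell+1)\,(u_i,\,-se_i).\end{aligned}\tag{8}$$

**Lemma 4.2.** Each $T_i^P$ is monotone and $4\ell$-Lipschitz, and vanishes at $0$. For $R>0$ and $\lambda\in\Delta$, the zero of $y-(R,0)+\sum_i\lambda_iT_i^P(y)$ is $(s,s\lambda)$, where

$$s=\frac{R}{1+\|\lambda\|^2+\ell\operatorname{dist}(\lambda,P)^2}.\tag{9}$$

This zero lies in $R\mathbb B$.

*Proof.* Let $s\ge s'$, and let $p$ attain the maximum in $H_P(s,u)$. Using the same $p$ at $(s',u')$ gives

$$(s-s')\big(H_P(s',u')-H_P(s,u)\big)+\|u-u'\|^2\ge\|(s-s')p-(u-u')\|^2\ge0 .$$

So the first term of $T_i^P$ is monotone. The second is linear and skew. Since $H_P$ is $\sqrt5$-Lipschitz, the Lipschitz constant of $T_i^P$ is at most $\sqrt6\,\ell+\ell+1\le4\ell$.

The second block of the equation reads $u=s\lambda$. For $s>0$ we have $H_P(s,s\lambda)=s(\|\lambda\|^2-\operatorname{dist}(\lambda,P)^2)$, so the first block is solved by (9). The zero is unique by strong monotonicity, and its norm is $s\sqrt{1+\|\lambda\|^2}\le R$. ∎

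To fit a general modulus $\varphi$, we cut these maps off.

**Lemma 4.3.** Let $T$ be monotone and $\Lambda$-Lipschitz with $T(0)=0$, and let $R>0$. There is a monotone map $\tilde T$ that equals $T$ on $R\mathbb B$ and satisfies

$$\|\tilde T(y)-\tilde T(y')\|\le7\Lambda\min\{\|y-y'\|,4R\}.$$

For fixed $\Lambda$ and $R$, the value $\tilde T(y)$ is determined by $y$ and $T(y)$.

*Proof.* Let $\chi$ be $1$ on $[0,2R]$, $0$ on $[4R,\infty)$, and affine in between. Put

$$\tilde T(y)=\chi(\|y\|)T(y)+4\Lambda E(y),\qquad E=\Pi_{4R\mathbb B}-\Pi_{R\mathbb B}.$$

Almost everywhere, the Jacobian of $E$ is symmetric with eigenvalues in $[0,1]$. These eigenvalues are at least $1/2$ on the shell $2R<\|y\|<4R$. The term of the Jacobian of $\tilde T$ that contains $\chi'$ vanishes off this shell and has norm at most $2\Lambda$ on it. Hence, almost everywhere, the Jacobian of the locally Lipschitz map $\tilde T$ has a positive semidefinite symmetric part and norm at most $7\Lambda$. Finally, $\|\tilde T(y)\|\le2\Lambda R+12\Lambda R$ for all $y$. ∎

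### 4.2. Packing the Weights

**Proposition 4.1.** Let $\Omega\subseteq\Delta$ be a finite set of at least two points, all of the same norm $\sigma>1/\alpha$, with mutual distances at least $2\delta$. Suppose that $\sigma/\delta^2\le2^{-12}\beta(\alpha)$. Then a randomized $(\alpha,t)$-test needs at least $|\Omega|/3$ evaluations on unconstrained single-valued problems in $\mathbb R^{m+1}$ that satisfy (A1) and (A2).

*Proof.* Put

$$R=4\alpha,\qquad\ell=\frac{4\alpha\sigma-1-\sigma^2}{\delta^2},\qquad\Lambda=4\ell .$$

Since $\sigma\le1$ and $\delta\le1$, we have $\ell\ge2$. Define $F_i^P(y)=y-(R,0)+\tilde T_i^P(y)$. These maps satisfy (A1). Moreover,

$$7\Lambda\le\frac{112\,\alpha\sigma}{\delta^2}\le\frac{\alpha\beta(\alpha)}{32}=\frac{\varphi(\alpha)}{32\alpha}.$$

By (1), $7\Lambda\min\{h,16\alpha\}\le\varphi(h)/2$. Also $h\le\varphi(h)/2$, so (A2) holds. By Lemmas 2.1, 4.2 and 4.3, the solution set consists of the points $(s,s\lambda)$, $\lambda\in\Delta$, with $s$ given by (9).

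Take $x=(1/\sigma,0)$. For $P=\Delta$, every solution has $s\ge2\alpha$. Hence $d(x)\ge2\alpha-1/\sigma>\alpha$.

For $\omega\in\Omega$, let $P_\omega$ be $\Delta$ with the open ball of radius $\delta$ about $\omega$ removed. The segment from $\omega$ to another point of $\Omega$ shows that $\operatorname{dist}(\omega,P_\omega)=\delta$. With $P=P_\omega$ and $\lambda=\omega$, formula (9) gives $s=1/\sigma$. So $(1/\sigma,\omega/\sigma)$ is a solution, and $d(x)\le1$.

At any point $y$, choose a maximizer $p$ for $H_\Delta(y)$. The removed balls are disjoint, so $p\in P_\omega$ for all but at most one $\omega$. For all those $\omega$, the problems for $\Delta$ and $P_\omega$ have the same evaluation at $y$. Apply Lemma 4.1 with $\omega$ uniform in $\Omega$. ∎

**Theorem 4.1.** Let $Q$ be the least worst-case number of evaluations of a randomized $(\alpha,t)$-test, over problems of all dimensions in which

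1) the $m$ maps satisfy (A1) and (A2) for given $\mu$ and $\varphi$;
2) $K$ is of type (E).

Let $2\sqrt{\kappa+1}\le\alpha\le\kappa$ and $\beta=\beta(\alpha)$. If $m\ge\beta^4$, then

$$\tfrac13\,m^{\lfloor2^{-30}\beta^2\rfloor}\ \le\ Q\ \le\ \kappa^C\,m^{1+256\beta^2}.\tag{10}$$

If $m\ge3$ and $\beta\ge(128m)^4$, then

$$\tfrac13\,\beta^{(m-2)/4}\ \le\ Q\ \le\ \kappa^C\,m\,(1+64\beta)^m.\tag{11}$$

The upper bounds are attained by deterministic tests. The lower bounds already hold for unconstrained single-valued problems.

*Proof.* In Theorem 3.1 we have $1/2\le\alpha/4\le\varepsilon\le\alpha/2$, so $\beta(\varepsilon)\le16\beta$. This gives both upper bounds. For the lower bounds, note that $\beta\le\kappa/\alpha\le\alpha$.

For (10), put $k=\lfloor2^{-28}\beta^2\rfloor$. Every test needs an evaluation, so we may assume $k\ge1$. The probability that a random $k$-element subset of $\{1,\dots,m\}$ shares at least $k/2$ elements with a given one is at most

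$$2^k(k/m)^{k/2}\le m^{-k/4},$$

since $4k\le\sqrt m$. A maximal family of $k$-element subsets whose pairwise intersections have fewer than $k/2$ elements therefore has at least $m^{k/4}\ge2$ members. Let $\Omega$ consist of the uniform weights on these subsets. They have norm $\sigma=k^{-1/2}>1/\alpha$ and mutual distances at least $k^{-1/2}$. With $\delta=\sigma/2$ we have $\sigma/\delta^2=4\sqrt k\le2^{-12}\beta$, and Proposition 4.1 applies.

For (11), consider the sphere of radius $1/m$ about the barycenter of $\Delta$, in the affine hull of $\Delta$. It lies in $\Delta$, and its points have a common norm $\sigma\in[m^{-1/2},1]$. In particular $\sigma>1/\alpha$. Put $\delta=64/\sqrt\beta$, and let $\Omega$ be a maximal $2\delta$-separated subset of the sphere. The balls of radius $2\delta$ about its points cover the sphere, which projects onto an $(m-2)$-dimensional ball of radius $1/m$. Comparing volumes gives

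$$|\Omega|\ge(2m\delta)^{-(m-2)}\ge\beta^{(m-2)/4}.$$

Proposition 4.1 applies again. ∎

**Corollary 4.1.1.** Let $\varphi(s)=Ls$, $2\sqrt{\kappa+1}\le\alpha\le2^{-15}\kappa$ and $m\ge\kappa^2$. Then $Q=m^{\Theta(\kappa^2/\alpha^2)}$, with absolute implied constants.

*Proof.* Here $\beta=\kappa/\alpha$ lies between $2^{15}$ and $\sqrt\kappa$, so (10) applies. ∎

## 5. Factors below the Square Root of the Condition Number

We finally show that the constant $\sqrt{\kappa+1}$ in Theorem 3.1 is sharp up to an additive term of order $\kappa^{-1/2}$.

**Theorem 5.1.** Let $\mu$ and $\varphi$ be as in (A1) and (A2), and let $1\le\alpha<\sqrt{\kappa-3}$. There is $\eta>0$, depending only on $\alpha$ and $\kappa$, such that for every $N$ a randomized $(\alpha,t)$-test needs at least $\frac13e^{\eta^2N/2}$ evaluations. This holds on each of the following classes of single-valued problems in $\mathbb R^{N+1}$ satisfying (A1) and (A2):

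1) scalar problems ($m=1$) with constraints of type (E);
2) unconstrained problems with $m=2N$.

*Proof.* Put $b=\kappa-4>0$ and $\tau=\sqrt{b/(b+1)}$. Choose $\eta\in(0,1)$ with

$$\tau(1+\eta)\le1,\qquad\sqrt{b+1}-\eta\sqrt b>\alpha .$$

Let $v$ be uniform in $\{\pm N^{-1/2}\}^N$. In $\mathbb R^N$ consider the sets

$$P_0=\tau\eta\mathbb B,\qquad P_v=\tau\operatorname{conv}(\eta\mathbb B\cup\{v\}).$$

Both have diameter at most $1$. For either set $P$ and $y=(s,u)\in\mathbb R\times\mathbb R^N$, define

$$A^P(s,u)=\Big(2\big(s-\sqrt{b+1}+\sqrt b\,\|\Pi_Pu\|\big),\ \ u+b\,\Pi_Pu\Big).$$

Take two points $y,y'$, and put $h=\|y-y'\|$ and $p=\|\Pi_Pu-\Pi_Pu'\|\le\min\{h,1\}$. Firm nonexpansiveness of the projection gives

$$\begin{aligned}\langle A^P(y)-A^P(y'),y-y'\rangle&\ge2|s-s'|^2-2\sqrt b\,p\,|s-s'|+\|u-u'\|^2+bp^2\\&=h^2+\big(|s-s'|-\sqrt b\,p\big)^2 .\end{aligned}$$

Thus (A1) holds. Moreover,

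$$\|A^P(y)-A^P(y')\|\le2h+\sqrt{b^2+4b}\;p\le2h+(\kappa-2)\min\{h,1\}\le\varphi(h),$$

where the last step is (1) applied to $\psi(h)=\varphi(h)-2h$. So (A2) holds as well.

For class 1), take $F_1=A^P$, $K(s,u)=\mathbb R\times\{u\}$ and $x=0$. This map $K$ is of type (E), and

$$S=\big\{(s,u)\ \big|\ s=\sqrt{b+1}-\sqrt b\,\|\Pi_Pu\|\big\}.\tag{12}$$

For $P=P_0$, every solution has $s>\alpha$, so $d(0)>\alpha$. For $P=P_v$, the point $z=(1/\sqrt{b+1},\,\tau v)$ is a solution of norm $1$.

The projections of $u$ onto $P_0$ and $P_v$ coincide whenever $\langle v,u\rangle\le\eta\|u\|$. This is clear if $u\in P_0$. Otherwise $u-\Pi_{P_0}u$ is a positive multiple of $u$, and

$$\langle u,\tau v-\Pi_{P_0}u\rangle=\tau\big(\langle v,u\rangle-\eta\|u\|\big)\le0,$$

so $\Pi_{P_0}u$ also satisfies the optimality condition for projection onto $P_v$. By Hoeffding's inequality, the two problems therefore differ at any given point with probability at most $e^{-\eta^2N/2}$. Lemma 4.1 proves the claim for class 1).

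For class 2), take the $2N$ maps $A^P\pm(0,\kappa\sqrt N\,e_j)$, $j=1,\dots,N$. Their solution set is contained in the set (12). For $P=P_v$ it still contains $z$, because the second block of $A^P(z)$ is $(b+1)\tau v$, whose $\ell_1$ norm is at most $\kappa\sqrt N$. The same argument applies. ∎

**Remark 5.1.** Theorems 3.1 and 5.1 have a simple reading for constraints of type (E) and large $\kappa$. At true distance $t$, the classical bound may be as large as $\varphi(t)/\mu$. The best bound that can be guaranteed at a cost polynomial in $m$ and $n$ is asymptotic to $\sqrt{t\varphi(t)/\mu}$, the geometric mean of the two.

**Remark 5.2.** We have not located the exact threshold within $[\sqrt{\kappa-3},\sqrt{\kappa+1}]$, nor shown that the dependence on $M$ is optimal for type (C). The lower bounds concern methods that access the maps through evaluations. They do not restrict methods that exploit an explicit formula for the maps.
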